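# On the Honesty of Epistemic Uncertainty: When Highest Density Regions Are Confidence Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The QUEST framework of Goring et al. measures epistemic uncertainty by the volumes of a posterior's highest density regions (HDRs). A narrow prior can make these volumes as small as one likes. We ask when the reported uncertainty can be believed. Call a prior *honest* if, at every parameter value and every level, its posterior HDR covers the truth at least as often as it claims to.

For the Gaussian model with $k$ parameters, we characterise up to closure the priors that are honest for all large sample sizes: they are the superharmonic priors. Hence the flat prior is the only one when $k\le2$, and is the *most* uncertain one when $k\ge3$. In every dimension $k\geq3$ we give a prior whose ordinary credible regions beat the classical confidence sphere in both volume and coverage, at all levels and all sample sizes.

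The scale-free prior $|\theta|^{-b}$ is honest at some level if and only if $b<k-2$. In particular, Stein's harmonic prior fails at every level. In high dimensions, priors just below this threshold approach the least volume radius available to any confidence set.

## 1 Introduction

Uncertainty quantification (UQ) separates the noise in the data from the learner's ignorance of the model. Goring et al. [12] measure the second component, epistemic uncertainty ($EU$), by the Lebesgue measure of the HDRs of a second-order distribution. Their measure is deliberately subjective: a confident agent has low $EU$ whether or not it is right. Error enters only through their total uncertainty, which depends on the true density. They name the link with statistical inference as a direction for further work.

A user with no access to the truth needs to know whether a small $EU$ means anything. The natural requirement is that the regions being measured contain the true parameter as often as advertised. Since QUEST uses the entire curve of HDR volumes, we require this at all levels at once. The flat prior meets the requirement exactly. We determine which other priors meet it, and how far they can lower $EU$.

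The regions are fixed by Bayes' rule and have posterior mass $1-\alpha$. We may not recentre, inflate or recalibrate them. This makes the problem different from that of constructing a good confidence set, and the best-known shrinkage prior turns out to fail.

Our contributions are: (1) **Characterisation:** superharmonicity is necessary for honesty, and a quantitative form of it is sufficient in finite samples. (2) **Domination:** for $k\ge3$, an honest posterior can have lower $EU$ than the flat posterior on every data set and at every level. (3) **Sharpness:** we find the exact threshold for scale-free priors. (4) **Optimality:** in high dimensions, Bayesian HDRs with valid coverage can be as small, to first order, as any confidence set.

## 2 Related work

**Shrinkage confidence sets.** Stein [20] argued that the usual sphere for a normal mean can be improved. It is inadmissible for $k\ge3$ [4, 14] and admissible for $k\le2$ [15]. Dominating sets have been obtained by recentring [13], deformation [19] and test inversion [23]. These are not posterior HDRs.

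On the Bayesian side, Faith [11] studied modified Bayes sets under Student-type priors, with partial results for $k=3,5$. Berger [2] proposed ellipsoids built from posterior moments, with partly numerical support. Efron [10] worked with a confidence density. Casella and Hwang [6] survey the area. To our knowledge, no shrinkage prior has been proved to give its own $(1-\alpha)$-HDR coverage $1-\alpha$ on all of $\mathbb R^k$, even for one $\alpha$.

**Matching priors.** Expansions of HDR coverage to order $1/n$ are classical [7], and for smooth priors they contain the substance of Theorem 4.1(a). They concern a fixed level and parameter value, so they give no uniform guarantee. Matching priors at a single level exist on finite parameter spaces [16] and, for perturbed regions, on compact ones [9].

**Conservative posteriors.** Adaptive credible balls are known to cover asymptotically after inflation, on restricted parameter sets [22]. In simulation-based inference, HDR coverage is examined at all levels, but on average over the prior [8]. We require it pointwise.

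## 3 Preliminaries

**Notation.** We observe $X\sim\mathcal N(\theta^*,I_k/n)$. After a linear change of variables, this covers full-rank linear regression with known noise covariance. We write $\lambda$ for Lebesgue measure, $G$ for the $\chi^2_k$ distribution function, and $\bar G=1-G$. The quantile $z_\alpha$ solves $\bar G(z_\alpha)=\alpha$. Derivatives are measured in operator norm, and $C,c>0$ denote absolute constants.

**Second-order distributions.** A *prior* is a locally integrable $\pi:\mathbb R^k\to(0,\infty]$ that is $C^2$ off a finite set and grows at most exponentially at infinity. It need not be proper. We put $f=\log\pi$. The marginal density of $X$ is $m$, and the posterior $Q_x$ has density $q_x$. The pair $(\pi,n)$ is equivalent to $(\pi(\cdot/\sqrt n),1)$ by rescaling.

**Highest density regions.** As in [12], $C_\alpha(q)$ is the smallest set $\{q\ge t\}$ with mass at least $1-\alpha$. Local and global $EU$ are
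$$V_\alpha(q)=\lambda(C_\alpha(q)),\qquad IV(q)=\int_0^1V_\alpha(q)\,d\alpha .$$
We write $V^0_\alpha$ and $IV^0$ for their values under the flat prior. The definition gives
$$\theta^*\notin C_\alpha(q_x)\ \Longrightarrow\ u(x):=Q_x\big(q_x\le q_x(\theta^*)\big)\le\alpha. \tag{1}$$

**Potential theory.** A $C^2$ function is *superharmonic* if $\Delta\pi\le0$. In the usual extended sense, so is $|\theta|^{-b}$ for $0<b\le k-2$. We use the following standard facts about positive superharmonic functions [17].

- The mean $\bar\pi(r)$ over a sphere with a fixed centre is non-increasing in the radius. Hence $m\le\pi$.
- Along Brownian motion, $\pi$ is a supermartingale.
- If $k\le2$, then $\pi$ is constant.
- If $k\ge3$, then $\pi(\theta)=\pi_\infty+\int|\theta-y|^{2-k}d\mu(y)$, with $\pi_\infty\ge0$ and $\mu$ proportional to $-\Delta\pi$ (Riesz decomposition).

## 4 Honest Posteriors

**Definition 4.1 (Honesty).** At sample size $n$, a prior is *$\alpha$-honest* if
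$$\mathrm{cov}_\alpha(\theta^*):=P_{\theta^*}\big(\theta^*\in C_\alpha(q_X)\big)\ge1-\alpha\qquad\text{for every }\theta^*\in\mathbb R^k .$$
It is *honest* if this holds for every $\alpha\in(0,1)$. It is *eventually honest* if it is honest for all sufficiently large $n$.

Our sufficient condition asks for strict superharmonicity, relative to the length scale on which the prior varies.

**Definition 4.2 (Tameness).** A $C^3$ prior is *$(\eta,\ell_*)$-tame*, for $\eta,\ell_*>0$, if there is a 1-Lipschitz function $\ell\ge\ell_*$ such that
$$\|\nabla^jf\|\le\frac{k}{\ell^j}\quad(j=1,2,3),\qquad \frac{\Delta\pi}{\pi}\le-\eta\,\frac{k^2}{\ell^2}. \tag{2}$$

These inequalities force $\eta\le1$. For an example, let $\varrho=(a+|\theta|^2)^{1/2}$ and $\pi=\varrho^{-b}$, with $0<b<k-2$. Along any line, $\log\varrho$ is the real part of a complex logarithm, so $\|\nabla^jf\|\le(j-1)!\,b/\varrho^j$. Also $\Delta\pi/\pi\le-b(k-2-b)/\varrho^2$. Thus (2) holds with
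$$\ell=\varrho/2,\qquad\eta=\frac{b(k-2-b)}{4k^2}. \tag{3}$$

We can now state the main result. (Proofs are in Appendix A.)

**Theorem 4.1 (Characterisation).** *Let $\pi$ be a prior that is $C^2$ on $\mathbb R^k$.*

*(a) If $\pi$ is $\alpha$-honest for one $\alpha$ and infinitely many $n$, then $\pi$ is superharmonic.*

*(b) If $\pi$ is $(\eta,\ell_*)$-tame and $n\ge Ck/(\eta^4\ell_*^2)$, then $\mathrm{cov}_\alpha(\theta^*)>1-\alpha$ for every $\theta^*\in\mathbb R^k$ and every $\alpha\in(0,1)$.*

*(c) $\pi$ is a locally uniform limit of eventually honest $C^2$ priors if and only if it is superharmonic.*

So for $k\le2$, the flat prior is the only eventually honest $C^2$ prior. For $k\ge3$ there are many others, and all of them report less uncertainty. This follows from the monotonicity of spherical means, a device familiar from Stein's work on point estimation [21].

**Proposition 4.1.** *If $\pi$ is superharmonic and non-constant, then for all $n$, $x$ and $\alpha$,*
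$$V_\alpha(q_x)<V^0_\alpha\qquad\text{and}\qquad IV(q_x)<IV^0 .$$

One might expect that a prior which widens the posterior would be safe. The opposite is true. A $C^2$ prior that reports more $EU$ than the flat prior, even for one data set and one level, is not eventually honest.

**Corollary 4.1 (Domination).** *There is an absolute constant $K_0$ such that, for every $k\ge3$, the prior*
$$\pi(\theta)=(K_0k+|\theta|^2)^{-(k-2)/4}$$
*satisfies $\mathrm{cov}_\alpha(\theta^*)>1-\alpha$ and $V_\alpha(q_x)<V_\alpha^0$ for all $n\geq1$, $\alpha$, $\theta^*$ and $x$. For $n=1$, fixed $\alpha$ and large $k$, it has $V_\alpha(q_x)\le e^{-ck}V^0_\alpha$ whenever $|x|^2\le2k$.*

## 5 The Least Honest Uncertainty

Stronger shrinkage comes from the scale-free priors $\pi_b(\theta)=|\theta|^{-b}$. Their honesty does not depend on $n$. The case $b=k-2$ is Stein's harmonic prior [21].

**Theorem 5.1 (Threshold).** *Let $k\ge3$ and $0<b<k$.*

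*(a) If $b<k-2$, there is $\alpha_0>0$ such that $\pi_b$ is $\alpha$-honest for all $\alpha\le\alpha_0$.*

*(b) If $b\ge k-2$, then $\pi_b$ is not $\alpha$-honest for any $\alpha$. For $b=k-2$ and $n=1$, as $|\theta^*|\to\infty$,*
$$\mathrm{cov}_\alpha(\theta^*)=1-\alpha-\frac{2(k-2)^2}{k}\,\frac{z_\alpha G'(z_\alpha)}{|\theta^*|^4}+o(|\theta^*|^{-4}). \tag{4}$$

Expansion (4) also holds for any superharmonic prior equal to $\pi_{k-2}$ outside a compact set. Superharmonicity alone is therefore not sufficient, and the closure in Theorem 4.1(c) cannot be removed.

In high dimensions, the restriction to small $\alpha$ disappears and the volume becomes optimal.

**Theorem 5.2 (Optimality).** *Fix $\beta\in[1/2,1)$ and $\alpha_0<1$, and let $b=\beta k$.*

*(a) For all large $k$, the prior $\pi_b$ is $\alpha$-honest for every $\alpha\le\alpha_0$ and every $n$.*

*(b) Fix $\alpha$. If $k\to\infty$ and $n|\theta^*|^2/k\to\tau\in[0,\infty)$, then*
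$$\Big(\frac{V_\alpha(q_X)}{V^0_\alpha}\Big)^{2/k}\le\frac{\tau}{1+\tau}+\sqrt{1-\beta}+o_P(1).$$

*(c) Fix $\alpha$ and $\tau,\varepsilon>0$. For any confidence sets $\hat C$ with coverage at least $1-\alpha$ everywhere, there are parameters with $n|\theta^*|^2/k\to\tau$ under which*
$$\Big(\frac{\lambda(\hat C)}{V^0_\alpha}\Big)^{2/k}\ge\frac{\tau}{1+\tau}-\varepsilon$$
*with probability at least $1-\alpha-o(1)$.*

Part (c) is the standard Gaussian-prior bound (cf. [1]). Letting $\beta\to1$ slowly shows that unmodified posterior HDRs attain it, with no error term in their coverage.

## 6 Discussion

Goring et al. contrast subjective and truth-relative notions of $EU$. Honest priors reconcile the two. The volume $V_\alpha(q_x)$ is computed from beliefs alone, yet it is the volume of a valid confidence set.

The shape of the posterior is essential. Brown and Hwang [5] proved that no estimator has error stochastically smaller than $|X-\theta^*|$ for all $\theta^*$, and strictly so for some. Hence no spherical Gaussian second-order distribution can have the properties in Corollary 4.1. This is a concrete reason to measure uncertainty by HDRs rather than by a centre and a radius.

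Our results have limitations. The model is Gaussian with known covariance. The absolute constants are large, and we have not optimised them. We do not determine the best $\alpha_0$ in Theorem 5.1 for a given $k$. The necessary condition concerns infinitely many sample sizes, so the set of honest priors at one fixed $n$ is not characterised.

## 7 Conclusion

In the Gaussian model, the priors whose HDR volumes can be believed are, up to closure, the superharmonic ones. With three or more parameters, they lower $EU$ on every data set without losing coverage at any level. In high dimensions, scale-free priors reach the frequentist limit on volume at any fixed level. Unknown variance and non-Gaussian noise are the natural next cases.

## A Proofs

We rescale to $n=1$ and write $Z\sim\mathcal N(0,I_k)$. When the HDR is small relative to the scale of the prior, we compare the posterior with a Gaussian (Lemmas A.1 and A.2). For larger regions, we use Brownian motion instead (Lemmas A.3 and A.4).

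### Proof of Proposition 4.1

Under $Q_x$, the law of $|\theta-x|$ is that of $|Z|$, reweighted by the spherical mean $\bar\pi$ about $x$. This weight is non-increasing. It is not constant, since otherwise the Riesz measure would vanish and $\pi$ would be constant. Therefore
$$Q_x(|\theta-x|^2\le z)>G(z)\qquad\text{for all }z>0. \tag{5}$$
So some ball of volume less than $V_\alpha^0$ has posterior mass $1-\alpha$.

Off the poles of $\pi$ we have $\Delta\log q_x\le-k$. The Hessian of a $C^2$ function vanishes almost everywhere on each level set, so the level sets of $q_x$ are null. Hence $C_\alpha(q_x)$ has the least volume among sets of mass $1-\alpha$. Integrating over $\alpha$ gives the claim for $IV$. ∎

### Four lemmas

Let $\delta_0$ be a small absolute constant, and suppose $0<\varepsilon\le\delta\le\delta_0$. For a vector $g$ and a symmetric matrix $H$ with
$$|g|^2\le k\varepsilon,\qquad\|H\|\le\varepsilon, \tag{6}$$
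put
$$A=I-H,\qquad N(x)=(x+g)^\top A^{-1}(x+g),\qquad\gamma=-\frac{\operatorname{tr}H+|g|^2}{k}.$$

**Lemma A.1 (Quadratic forms).** *For $0<z\le2\delta^2k/\varepsilon$,*
$$P(N(Z)\le z)=G\big(ze^{\gamma+O(\delta\varepsilon)}\big),$$
*with an absolute implied constant.*

*Proof.* Let $\mu=A^{-1/2}g$, $M=-\log A$, and $Y_s=\sqrt s\,\mu+e^{sM/2}Z$ for $s\in[0,1]$. Then $|Y_0|^2=|Z|^2$ and $|Y_1|^2=N(Z)$. Let $t=t(s)$ be the quantile of $|Y_s|^2$ at level $P(N(Z)\le z)$, so that $t(1)=z$.

The derivative of a quantile is the conditional mean of the derivative. Thus, with $\omega=Y_s/\sqrt t$ and all expectations conditional on $|Y_s|^2=t$,
$$(\log t)'=\frac{\langle\mu,\mathbb E\omega\rangle}{\sqrt{ts}}+\mathbb E\,\omega^\top M\omega-\sqrt{s/t}\,\langle M\mu,\mathbb E\omega\rangle. \tag{7}$$

Suppose $t\le4\delta^2k/\varepsilon$. The spherical gradient of the log-density of $\omega$ is the tangential part of
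$$v(\omega)=\sqrt{ts}\,e^{-sM}\mu-t(e^{-sM}-I)\omega=\sqrt{ts}\,\big(\mu+O(\delta\sqrt{k\varepsilon})\big).$$
In particular, $|v|\le C\delta k$.

For traceless symmetric $S$, the function $\omega^\top S\omega$ is a spherical harmonic with eigenvalue $2k$. Integration by parts on the sphere gives
$$|\mathbb E\,\omega^\top S\omega|\le\|S\|\sup|v|/k\le C\delta\|S\|.$$
Consequently,
$$\|\mathbb E\,\omega\omega^\top-I/k\|\le C\delta,\qquad\mathbb E\,\omega^\top M\omega=\operatorname{tr}M/k+O(\delta\varepsilon).$$
The coordinates of $\omega$ have eigenvalue $k-1$, so $(k-1)\mathbb E\omega=\mathbb E(I-\omega\omega^\top)v$. This yields
$$\mathbb E\omega=\frac{\sqrt{ts}}k\big(\mu+O(\delta\sqrt{k\varepsilon})\big).$$
For $k=1$, the same estimate follows from $\mathbb E\omega=\tanh(\sqrt{ts}\,e^{-sM}\mu)$.

Substituting in (7) gives
$$(\log t)'=\frac{|\mu|^2+\operatorname{tr}M}{k}+O(\delta\varepsilon)=-\gamma+O(\delta\varepsilon).$$
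This is $O(\varepsilon)$, so the bound on $t$ persists as $s$ decreases from $1$ to $0$. Integration gives $t(0)=ze^{\gamma+O(\delta\varepsilon)}$. ∎

In the next lemma we translate $\theta^*$ to $0$ and take $g=\nabla f(0)$ and $H=\nabla^2f(0)$. Then $\gamma=-\Delta\pi(0)/(k\pi(0))$.

**Lemma A.2 (Small regions).** *Assume (6), and let $R$ satisfy:*

*(i) $4k\le R^2\le\delta^2k/\varepsilon$ and $e^{-R^2}\le\delta\varepsilon$;*

*(ii) $f$ is $C^2$ with $\|\nabla^2f-H\|\le\delta\varepsilon$ on the closed ball $B(0,12R)$;*

*(iii) $Q_x(|\theta-x|>4R)\le e^{-3R^2}$ whenever $|x|\le2R$.*

*Suppose $z_\alpha\le R^2$, and that either $1-\alpha\ge e^{-R^2}$ or all posteriors are log-concave. Then*
$$G\big(z_\alpha e^{\gamma-C\delta\varepsilon}\big)\le\mathrm{cov}_\alpha(0)\le G\big(z_\alpha e^{\gamma+C\delta\varepsilon}\big)+\bar G(4R^2). \tag{8}$$
*If instead $z_\alpha\ge R^2$, then $0\in C_\alpha(q_x)$ whenever $|x|\le R/2$.*

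Chernoff's bound gives $\bar G(16R^2)\le2^{k/2}e^{-4R^2}\le e^{-3R^2}$. By (5), condition (iii) is therefore automatic for superharmonic priors.

*Proof.* Fix $|x|\le2R$. Put $U(\theta)=\frac12|\theta-x|^2-f(\theta)$, $\sigma=2\delta\varepsilon$ and $\xi=e^{-3R^2}$.

**Step 1: The local mode.** On $B(0,12R)$ we have $e^{-\sigma}A\preceq\nabla^2U\preceq e^\sigma A$. Also $\nabla U(0)=-(x+g)$ and $|g|\le R/10$. So the minimiser $\hat\theta$ of $U$ on this ball has $|\hat\theta|\le3R$. Let $W=2(U-U(\hat\theta))$. Minimising the two quadratic bounds for $U$ about $0$ gives
$$e^{-\sigma}N(x)\le W(0)\le e^\sigma N(x). \tag{9}$$

**Step 2: The posterior law of $W$.** The ball $B(\hat\theta,9R)$ contains $B(x,4R)$, so it has posterior mass at least $1-\xi$. Condition on this ball and on the direction $\omega$ in $\theta=\hat\theta+r\omega$. Write $a=\omega^\top A\omega$.

Both $W/(ar^2)$ and $\partial_rW/(2ar)$ lie in $[e^{-\sigma},e^\sigma]$. The density of $r$ is proportional to $r^{k-1}e^{-W/2}$. In likelihood ratio order, it therefore lies between the two densities proportional to $r^{k-1}\exp(-e^{\pm\sigma}ar^2/2)$ on $[0,9R]$. Truncation at $9R$ removes at most a fraction $\xi$ of either one. Hence
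$$(1-\xi)\,G(ze^{-2\sigma})\le Q_x(W\le z)\le\frac{G(ze^{2\sigma})}{1-\xi}+\xi. \tag{10}$$
If $q_x$ is log-concave and $z\le2R^2$, then $\{W\le z\}\subset B(\hat\theta,9R)$, and the final $\xi$ can be dropped.

**Step 3: The HDR.** For $z\le2R^2$,
$$\frac{G(z)}{zG'(z)}=\int_0^1t^{k/2-1}e^{z(1-t)/2}\,dt\le2e^{R^2}.$$
By (i), multiplying $z_\alpha$ by $e^{\pm10\delta\varepsilon}$ thus changes $\log G$ by at least $5e^{-2R^2}$. The terms in (10) that involve $\xi$ contribute at most $2e^{-2R^2}(1-\alpha)$. With $z_\pm=z_\alpha e^{\pm14\delta\varepsilon}$, we obtain
$$Q_x(W\le z_-)<1-\alpha<Q_x(W\le z_+).$$
Therefore $\{W\le z_-\}\subset C_\alpha(q_x)\subset\{W\le z_+\}$. The ellipsoid $\{N\le z_\alpha\}$ lies in $B(0,2R)$, so (8) follows from (9) and Lemma A.1.

For the last claim, use the level $\alpha'$ with $z_{\alpha'}=R^2$, which has $1-\alpha'\ge3/4$. If $|x|\le R/2$, then $N(x)\le R^2/2$. Hence $0\in C_{\alpha'}(q_x)\subset C_\alpha(q_x)$. ∎

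**Lemma A.3 (Posterior tails).** *Let $k\ge2$, $L>0$, $\rho=|x-\theta^*|\ge10L$ and $f_0\le f(\theta^*)$. Call a unit vector $\omega$ good if, for all $r\ge\rho/2$,*
$$|\partial_rf(x+r\omega)|\le L,\qquad f(x+r\omega)\ge f_0-3Lr.$$
*If a fraction $p$ of directions is good, then*
$$u(x)\ge p\,e^{f_0-6kL/\rho}\,\bar G(\rho^2)/m(x).$$

*Proof.* On a good ray, put $w(r)=r^2+2f_0-2f(x+r\omega)$. For $r\ge\rho/2$ we have $w\le r^2+6Lr$ and $|w'-2r|\le2L$. So $w$ increases from a value below $\rho^2$ to infinity.

Wherever $w\ge\rho^2$, the posterior density is at most $q_x(\theta^*)$, and
$$r^{k-1}\,dr\ge\tfrac12(1+12L/\rho)^{-k/2}\,w^{k/2-1}\,dw .$$
The posterior density there equals $e^{f_0}/m(x)$ times the standard Gaussian density at radius $\sqrt w$. Integrate over $w\ge\rho^2$ and over the good directions. ∎

The last lemma says that a $\chi^2$ $p$-value stays valid after division by a normalised superharmonic function of the same data. It is close in spirit to randomised forms of Ville's inequality [18].

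**Lemma A.4 (Brownian bound).** *Let $\psi:\mathbb R^k\to[0,\infty]$ be continuous and superharmonic, with spherical means $\bar\psi$ about $0$. For every $r>0$,*
$$P\big(|Z|\ge r,\ \bar G(|Z|^2)\le\psi(Z)\big)\le\bar\psi(r).$$

*Proof.* Write the event as $\{Z\in F\}$, where $F$ is closed. Let $\mathsf B$ be Brownian motion from $0$, and let $T$ be its hitting time of $F$. Take an independent radius $\chi$ with the law of $|Z|$.

The point where $\mathsf B$ first reaches radius $\chi$ is standard Gaussian. If that point lies in $F$, then $T<\infty$ and $|\mathsf B_T|\le\chi$. Thus
$$P(Z\in F)\le\mathbb E\big[\bar G(|\mathsf B_T|^2);\,T<\infty\big]\le\mathbb E\big[\psi(\mathsf B_T);\,T<\infty\big].$$
The time $T$ is no earlier than the first visit to radius $r$. Optional stopping bounds the right side by $\bar\psi(r)$. ∎

### Proof of Theorem 4.1

**(a)** Suppose $\Delta\pi(\theta^*)>0$. Apply Lemma A.2 to $\pi(\theta^*+\cdot/\sqrt n)$, with
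$$R=n^{1/4},\qquad\varepsilon=\big(1+|\nabla f(\theta^*)|^2+\|\nabla^2f(\theta^*)\|\big)/n .$$
The ratio $\gamma/\varepsilon$ is a negative constant, so we can fix $\delta$ with $C\delta\varepsilon\le|\gamma|/2$.

For large $n$, condition (i) is clear and (ii) follows from the continuity of $\nabla^2f$. Condition (iii) follows from Gaussian tails, local integrability and the growth assumption. By (8),
$$\mathrm{cov}_\alpha(\theta^*)\le G(z_\alpha e^{\gamma/2})+\bar G(4\sqrt n).$$
The first term falls short of $1-\alpha$ by order $1/n$, and the second is $o(1/n)$. So $\pi$ is not $\alpha$-honest for any large $n$. This argument also allows poles away from $\theta^*$.

**(b)** Rescaling to $n=1$ preserves $\eta$ and multiplies $\ell_*$ by $\sqrt n$. We may therefore assume $\ell_*^2\ge Kk$, where $K=C\eta^{-4}$. Put
$$\zeta=c\eta,\qquad\ell_0=\ell(\theta^*),\qquad\varepsilon=k/\ell_0^2,\qquad R=\zeta\ell_0,\qquad\delta=100\zeta .$$
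We first choose $c$ small, and then $C$ so large that $K\ge768/(\eta\zeta^3)$.

**Step 1: Levels with $z_\alpha\le R^2$.** Tameness gives (6). We have $\varepsilon\le\zeta^3$ and $R^2=\zeta^2k/\varepsilon$. Moreover $e^{-R^2}\le24R^{-8}\le24\zeta\varepsilon$, so (i) holds.

On $B(\theta^*,12R)$ we have $\ell\ge\ell_0/2$. The Hessian of $f$ there differs from $H$ by at most $12R\cdot8k/\ell_0^3\le\delta\varepsilon$, which is (ii). The posteriors are log-concave because $\|\nabla^2f\|\le1/K$.

Finally, $\gamma\ge\eta\varepsilon$. By (8),
$$\mathrm{cov}_\alpha(\theta^*)\ge G(z_\alpha e^{\eta\varepsilon/2})>1-\alpha .$$

**Step 2: Decay of spherical means.** Take means about any point $y$. By the divergence theorem, $\bar\pi'(r)$ is $r/k$ times the average of $\Delta\pi$ over $B(y,r)$. The average of $\pi$ over this ball is at least $\bar\pi(r)$. So (2) gives
$$(\log\bar\pi)'(r)\le-\frac{\eta kr}{(\ell(y)+r)^2}. \tag{11}$$
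With $y=\theta^*$, integration yields $\bar\pi(R/2)\le\pi(\theta^*)\,e^{-\eta k\zeta^2/32}$.

**Step 3: Levels with $z_\alpha>R^2$.** Suppose $\theta^*\notin C_\alpha(q_x)$. By Lemma A.2, $\rho=|x-\theta^*|\ge R/2$.

Apply Lemma A.3 with $L=k/\ell_*$ and $f_0=f(\theta^*)$. We have $\rho\ge10L$, every direction is good, and
$$6kL/\rho\le12k/(\zeta K)\le\eta k\zeta^2/64 .$$
Together with (1) and $m\le\pi$, this gives
$$\bar G(\rho^2)\le\alpha\,e^{\eta k\zeta^2/64}\,\pi(x)/\pi(\theta^*).$$
By Lemma A.4 and Step 2, the set of such $x$ has probability at most $\alpha e^{-\eta k\zeta^2/64}<\alpha$.

**(c)** Locally uniform limits preserve superharmonicity, so (a) gives one direction. For $k\le2$ the converse is trivial, since the flat prior is honest.

Let $k\ge3$. Consider a finite positive combination $\tilde\pi$ of functions $(a_i+|\theta-y_i|^2)^{-b/2}$, with $a_i>0$ and $0<b<k-2$. With $\varrho=(1+|\theta|^2)^{1/2}$, the ratios $\varrho^j\|\nabla^j\tilde\pi\|/\tilde\pi$ are bounded. Also $\varrho^2\Delta\tilde\pi/\tilde\pi$ is bounded above by a negative constant. Thus $\tilde\pi$ is tame, with $\ell$ a small multiple of $\varrho$, and it is eventually honest by (b).

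Such combinations approximate the Riesz decomposition of $\pi$ locally uniformly:

1. Cut the continuous density of $\mu$ off to compact support. The potentials converge by Dini's theorem.
2. Replace the kernel by $(a+|\theta-y|^2)^{-b/2}$, which converges to it in $L^1_{\rm loc}$ as $a\downarrow0$ and $b\uparrow k-2$.
3. Replace the integral by Riemann sums.
4. Replace $\pi_\infty$ by $\pi_\infty(1+|\theta|^2/a')^{-b/2}$ with $a'$ large. ∎

### Proof of Corollary 4.1

In (3), take $b=(k-2)/2$ and $a=K_0k$. Then $\eta\ge1/144$ and $\ell_*^2=K_0k/4$. Theorem 4.1(b) and Proposition 4.1 give the first claim.

If $|x|^2\le2k$, then $\ell(x)\le C\sqrt k$. For small $s>0$, inequality (11) and Cramér's theorem give
$$Q_x\big(|\theta-x|^2>(1-s)k\big)\le\frac{\bar\pi(\sqrt{(1-s)k})}{\bar\pi(\sqrt{(1-2s)k})\;G((1-2s)k)}\le e^{-csk+Cs^2k+o(k)}.$$
For a small absolute $s$ this tends to zero. Since $z_\alpha/k\to1$, the second claim follows. ∎

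### Proof of Theorem 5.1

**(a)** Away from the origin, (2) holds with $\ell=|\theta|/2$ and $\eta$ as in (3). Take $\zeta=c\eta$ as before, and put
$$K=C\eta^{-7},\qquad\ell_0=\max(|\theta^*|/2,\sqrt{Kk}).$$
Assume $\alpha\le1-e^{-4k}$, so that Lemma A.2 applies without log-concavity. The value $\theta^*=0$ is always covered, so assume $\theta^*\ne0$.

**Step 1: Posterior tails.** Let $\rho=|x-\theta^*|\ge\zeta\ell_0/2$. Use Lemma A.3 with $f_0=-b\log(2\ell_0)$ and $L=k/(\zeta^3\ell_0)$.

For $r\ge\rho/2$ we have $|x+r\omega|\le2\ell_0+3r$, which gives the required lower bound on $f$. So a direction is good unless the ray $\{x+r\omega:r\ge\rho/2\}$ meets $B(0,\zeta^3\ell_0)$. In that case $|x|\ge\zeta\ell_0/5$, and $\omega$ lies in a cap about $-x$ whose angle has sine at most $5\zeta^2$. Since $k\ge3$, it follows that $p\ge1-25\zeta^4$.

Also $6kL/\rho\le12k/(\zeta^4K)$. Our choice of constants therefore gives
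$$u(x)\ge(2\ell_0)^{-b}e^{-\eta k\zeta^2/64}\,\bar G(\rho^2)/\pi_b(x). \tag{12}$$

**Step 2: Distant parameters.** If $|\theta^*|\ge2\sqrt{Kk}$, then $(2\ell_0)^{-b}=\pi_b(\theta^*)$. The proof of Theorem 4.1(b) applies, with (12) used in its Step 3. Hence $\mathrm{cov}_\alpha(\theta^*)>1-\alpha$.

**Step 3: The remaining parameters.** Now $\ell_0=\sqrt{Kk}$. Fix $\Gamma\ge2+2e\cdot2^{1/b}$. On the sphere of radius $\Gamma\ell_0$ about $\theta^*$, we have $\pi_b\le((\Gamma-2)\ell_0)^{-b}$. Since $\eta k\le b$, inequality (12) and Lemma A.4 give
$$P\big(u(X)\le\alpha,\ |X-\theta^*|\ge\Gamma\ell_0\big)\le\alpha\Big(\frac{2e}{\Gamma-2}\Big)^b\le\frac\alpha2 .$$
By (1), it remains to show that
$$P\big(u(X)\le\alpha,\ |X-\theta^*|\le\Gamma\sqrt{Kk}\big)\le\alpha/2\qquad\text{whenever }0<|\theta^*|\le2\sqrt{Kk}. \tag{13}$$
On this bounded set of pairs $(\theta^*,x)$, the density $q_x(\theta^*)$ is bounded below. So $u(x)\ge Q_x(|\theta|\ge r_0)$ for some fixed $r_0$, and this is bounded away from zero. For small $\alpha$, the event in (13) is empty.

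**(b)** If $b>k-2$, then $\Delta\pi_b>0$ off the origin. The proof of Theorem 4.1(a) and scale invariance give the claim.

Let $b=k-2$. We compare the Bayesian and frequentist Bartlett corrections (cf. [3]) at fourth order. Translate $\theta^*$ to $0$ and put $h=1/|\theta^*|$. Up to a constant, $f(\theta)=-b\log|e_1+h\theta|$. Its $j$th derivative form $f_j$ at $0$ has size $O(h^j)$. At $0$ we have $\Delta f+|g|^2=0$ and
$$\operatorname{tr}H^2=kb^2h^4,\quad g^\top Hg=b^3h^4,\quad\langle g,\nabla\Delta f\rangle=-2b^3h^4,\quad\Delta^2f=2(k-4)b^2h^4. \tag{14}$$
By (5), restricting to $|x|\le\log(1/h)$ and $|\theta-x|\le\log(1/h)$ changes probabilities by $o(h^4)$. All Taylor remainders below are uniform on this range. Define $U,\hat\theta,W$ as in Lemma A.2.

**Step 1: The posterior quantile.** In the variable $v=\nabla^2U(\hat\theta)^{1/2}(\theta-\hat\theta)$,
$$W=|v|^2+P_3(v)-\tfrac1{12}f_4(v)+o(h^4),$$
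where $P_3$ is a cubic form of size $O(h^3)$. On the unit sphere, $P_3$ has mean zero and $f_4$ has mean $3\Delta^2f/(k(k+2))$. Solving $W=z$ along rays gives
$$\lambda\{W\le z\}\propto z^{k/2}\Big(1+\frac{z\,\Delta^2f}{8(k+2)}\Big)+o(h^4).$$
Now weight by $e^{-z/2}$. Up to $o(h^4)$, the posterior distribution function of $W$ is that of $(1+\Delta^2f/(4k))\chi^2_k$. So the HDR is cut at
$$W=z_\alpha\Big(1+\frac{(k-4)b^2h^4}{2k}\Big)+o(h^4). \tag{15}$$

**Step 2: The sampling law.** With $y=X+g\sim\mathcal N(g,I)$, minimising the Taylor expansion of $U$ gives
$$W(0)=y^\top(I-H)^{-1}y+\tfrac13f_3(y)+\tfrac1{12}f_4(y)+o(h^4).$$
In polar coordinates, its distribution function expands as
$$\int_0^zG'(t)\Big(1+\sum_{j=1}^4h^jp_j(t)\Big)dt+o(h^4),$$
uniformly in $z$, with polynomials $p_j$. These polynomials are determined by the Laplace transform.

Put $w=1/(1+s)$. Gaussian integration gives
$$\mathbb E\,e^{-sW(0)/2}=w^{k/2}\exp\{-(1-w)(c_0+c_1w)\}+o(h^4),$$
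where
$$c_0=\tfrac12(\Delta f+|g|^2)+\tfrac14\operatorname{tr}H^2,\qquad c_1=\tfrac14\operatorname{tr}H^2+\tfrac12g^\top Hg+\tfrac12\langle g,\nabla\Delta f\rangle+\tfrac18\Delta^2f .$$
The last two terms of $c_1$ come from the means of $f_3$ and $f_4$ under $\mathcal N(wg,wI)$. To this order, those means are $3w^2\langle g,\nabla\Delta f\rangle$ and $3w^2\Delta^2f$. The other terms come from the quadratic form.

By (14), $c_1=0$ and $c_0=kb^2h^4/4$. Up to $o(h^4)$, the distribution function of $W(0)$ is therefore that of $(1+b^2h^4/2)\chi^2_k$. Comparing with (15),
$$\mathrm{cov}_\alpha(\theta^*)=G\big(z_\alpha(1-2b^2h^4/k)\big)+o(h^4),$$
which is (4). Away from $\theta^*$ we used only (5), which justifies the remark after the theorem. ∎

### Proof of Theorem 5.2

**(a)** For large $k$, the proof of Theorem 5.1(a) works with $\eta=\beta(1-\beta)/5$ and $\Gamma=13$. Then $K$ does not depend on $k$. We must prove (13) for all $\alpha\le\alpha_0$.

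**Step 1: Coordinates.** Put $S=|x|^2/k$. Let $v$ be the component of $\theta/\sqrt k$ along $x$, and let $y$ be the squared length of its orthogonal component. Set
$$T=v^2+y,\qquad D=(v-\sqrt S)^2+y,\qquad\Lambda=D+\beta\log T .$$
Then $q_x\propto e^{-k\Lambda/2}$. The posterior density of $(v,y)$ is proportional to $y^{(k-3)/2}e^{-k\Lambda/2}$.

For $0<\nu\le1$ and $0\le s\le1-\beta$, define
$$J(\nu,s)=\sup_{v\in\mathbb R,\,y>0}\{\log y-\nu\Lambda-s\log T\}.$$
The objective is at most $(1-\nu\beta-s)\log y-\nu D$. So the supremum is finite, and it is attained when $s<1-\beta$. The stationarity equations read
$$v=\kappa\sqrt S,\qquad y=\frac\kappa\nu,\qquad\kappa=\frac{T}{T+\beta+s/\nu},\qquad\Big(T+\beta+\frac s\nu\Big)\Big(T+\beta-\frac{1-s}\nu\Big)=ST .$$
The last equation has exactly one positive root $T(\nu,s)$, so the maximiser is unique.

Since $s\le1/2$, the left side of that equation strictly decreases in $1/\nu$. Hence $T(\nu,s)>T(1,s)$ for $\nu<1$. By the envelope theorem,
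$$\Xi(\nu):=J(\nu,0)-J(\nu,1-\beta)=\int_0^{1-\beta}\log T(\nu,s)\,ds>\Xi(1)\qquad(\nu<1). \tag{16}$$
Let $\Lambda_\nu$ be the value of $\Lambda$ at the maximiser for $J(\nu,0)$. It is continuous in $\nu$ and tends to infinity as $\nu\to0$.

**Step 2: The sampling rate.** Evaluate the coordinates at $\theta=\theta^*$. Let $v'$ be the component of $(x-\theta^*)/\sqrt k$ along $\theta^*$, and let $y'$ be the squared length of its orthogonal component. Then $D=v'^2+y'$ and $y'T=yS$.

By Cramér's theorem, $(v',y')$ obeys a large deviation principle at speed $k/2$, with rate
$$\mathcal I=v'^2+y'-1-\log y'=\Lambda+(1-\beta)\log T-\log y-1-\log S .$$
This rate is non-negative for all $(v,y)$, so $-1-\log S\ge J(1,1-\beta)$. Consequently, for every $\nu$,
$$\mathcal I\ge(1-\nu)\Lambda-J(\nu,1-\beta)+J(1,1-\beta). \tag{17}$$

**Step 3: Comparing the rates.** Suppose (13) fails along a sequence $k\to\infty$, with levels $\alpha_k\le\alpha_0$. Pass to a subsequence on which $\frac2k\log(1/\alpha_k)\to i\in[0,\infty]$.

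The event in (13) has probability above $\alpha_k/2$. By Step 2, it contains points $x_k$ with $\limsup\mathcal I\le i$. Their coordinates $(S,v,y)$ are bounded, so we may assume that they converge. From now on, all quantities are evaluated at the limit.

By Laplace's method, the posterior concentrates at the maximiser for $J(1,0)$. If $\Lambda<\Lambda_1$, then $u(x_k)\to1$, which contradicts $u(x_k)\le\alpha_0$. Hence $T>0$, and $\Lambda=\Lambda_\nu$ for some $\nu\in(0,1]$.

Increasing $y$ strictly increases $\Lambda$. We can therefore bound $u(x_k)$ below by the posterior mass of a small open set just above the maximiser for $J(\nu,0)$. Laplace's method gives
$$\mathcal I\le i\le(1-\nu)\Lambda-J(\nu,0)+J(1,0).$$
In particular $\mathcal I$ is finite, so $S,y>0$. Comparing with (17) gives $\Xi(\nu)\le\Xi(1)$. By (16), $\nu=1$, and then $\mathcal I=0$. Writing $\tau$ for the limit of $|\theta^*|^2/k$, this means $S=1+\tau$ and $\Lambda=1+\beta\log\tau$.

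When $S=1+\tau$, the stationarity equations at $(\nu,s)=(1,0)$ give
$$\kappa(\kappa S-\tau)=1-\beta. \tag{18}$$
With $T_1=T(1,0)$, they also give $T_1=\kappa^2S+\kappa$, $\ \beta/T_1=(1-\kappa)/\kappa$, and $\Lambda_1=(1-\kappa)^2S+\kappa+\beta\log T_1$. By concavity of the logarithm and (18),
$$1+\beta\log\tau-\Lambda_1\le\frac{1-\kappa}{\kappa}(\tau-\kappa S)<0 .$$
This contradicts $\Lambda=\Lambda_1$, and proves (13).

**(b)** We have $S\to1+\tau$ in probability. Posterior concentration gives $C_\alpha(q_X)\subset\{\Lambda\le\Lambda_1+o_P(1)\}$. Since $\Lambda_1+J(1,0)=\log\kappa$, Laplace's method yields
$$V_\alpha(q_X)\le e^{k(\Lambda_1+o_P(1))/2}\int e^{-k\Lambda/2}\,d\theta=(\kappa+o_P(1))^{k/2}\,V^0_\alpha .$$
By (18), $\kappa>\tau/S$ and
$$(\kappa-\tau/S)^2\le\kappa(\kappa-\tau/S)=(1-\beta)/S\le1-\beta .$$

**(c)** Draw $\theta^*\sim\mathcal N(0,\tau I)$, and put $\kappa_0=\tau/(1+\tau)$. We may assume $\varepsilon<\kappa_0$. Given $X$, the parameter is Gaussian with covariance $\kappa_0I$.

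A set of volume below $(\kappa_0-\varepsilon)^{k/2}V_\alpha^0$ therefore has conditional mass at most $G(z_\alpha(1-\varepsilon/\kappa_0))$, which tends to zero. Since $\hat C$ covers with probability at least $1-\alpha$, it must have at least that volume with probability at least $1-\alpha-o(1)$. Finally, $|\theta^*|^2/k\to\tau$ in probability, so some deterministic sequence of parameters has both properties. ∎
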